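\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\gset}{\gamma_{\mathrm{set}}}
\newcommand{\gseq}{\gamma_{\mathrm{seq}}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\Large Sharp constants in uniform Wasserstein quantisation}\\[0.6em]
{\normalsize Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Gw\'o\'zd\'z proved that, for $d\ge2$, there is one sequence in $[0,1]^d$ whose first $N$ terms can always be allocated equal shares of the cube within distance $6\sqrt d\,N^{-1/d}$. We show that the best constant in place of $6\sqrt d$ is
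\[
\frac{\sqrt d}{2}+\Theta\Bigl(\frac{\log d}{\sqrt d}\Bigr)\qquad(d\to\infty).
\]
We also extend the theorem to every convex body $K$, every norm and every measurable density with bounded ratio of supremum to infimum. The radius is then
\[
\Bigl(1+O\Bigl(\frac{\log d}{d}\Bigr)\Bigr)\diam(K)\,N^{-1/d},
\]
and the leading coefficient $1$ is best possible. Both results rest on a comparison principle: in this generality, the optimal $W_\infty$ constant for the prefixes of one sequence is within a factor $1+O(\log d/d)$ of the optimal constant for point sets chosen afresh for each $N$.
\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49Q22, 11K38, 52C17.\\
\textbf{Keywords.} Wasserstein distance, transport partitions, convex bodies, displacement interpolation, covering codes.

\section{Introduction}

\subsection{The constant in Steinerberger's problem}
Steinerberger \cite[Problem 47]{Steinerberger} asked for a sequence in $Q:=[0,1]^d$ all of whose prefixes approximate Lebesgue measure $\lambda_d$ at the Wasserstein rate $N^{-1/d}$. There is none for $d=1$, by a theorem of Graham \cite{Graham}. For $d\ge2$, Gw\'o\'zd\'z \cite[Theorem 1.2]{Gwozdz} showed that a dyadic digital sequence works, even in $W_\infty$, with the constant $6\sqrt d=6\diam(Q)$. The exponent cannot be improved. We ask what the best constant is, and what happens beyond the cube.

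Throughout, $d\ge2$, $K\subset\R^d$ is a compact convex set with non-empty interior, $\|\cdot\|$ is a norm, and $D:=\diam(K)$ in that norm. Balls are closed and relative to $K$, so that $B(x,r):=\{y\in K:\|y-x\|\le r\}$. The target $\nu$ is a probability measure on $K$ with a Borel density whose supremum on $K$ is at most $\Lambda$ times its infimum. The \emph{Euclidean cube} is the case $(K,\|\cdot\|,\nu)=(Q,|\cdot|,\lambda_d)$, with $\Lambda=1$.

For two measures on $K$ of the same finite mass, $W_\infty$ is the least $r$ such that some coupling is concentrated on $\{\|x-y\|\le r\}$. Given points $x_1,x_2,\dots$ of $K$, we put $\mu_N:=\frac1N\sum_{n\le N}\delta_{x_n}$.

\begin{definition}[Transport partitions and optimal constants]
A \emph{transport partition of radius $r$} for $x_1,\dots,x_N$ consists of disjoint Borel sets $A_n\subset B(x_n,r)$ with $\nu(A_n)=1/N$. Such a partition exists exactly when $W_\infty(\mu_N,\nu)\le r$ (Lemma \ref{lem:hall}). We set
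\[
\E_N:=\min_{x_1,\dots,x_N\in K}W_\infty(\mu_N,\nu),\qquad
\gset:=\sup_{N}N^{1/d}\E_N,\qquad
\gseq:=\inf_{(x_n)\subset K}\ \sup_{N}N^{1/d}W_\infty(\mu_N,\nu).
\]
The constants $\gset^\infty$ and $\gseq^\infty$ are defined with $\limsup_N$ in place of $\sup_N$.
\end{definition}

The letter $C$ denotes absolute constants. In particular, it never depends on $d$, $K$, the norm or $\nu$.

\subsection{Main results}

\begin{theorem}[Optimal constant on the cube]\label{thm:cube}
For every $d\ge2$, the Euclidean cube contains a sequence $(x_n)$ such that, for all $N\in\N$, the points $x_1,\dots,x_N$ have a transport partition of radius
\[
(Cd^7)^{1/d}\,\frac{\sqrt d}{2}\,N^{-1/d}.
\]
Conversely, $\gseq\ge\gset\ge\frac{\sqrt d}2\max\{1,d^{1/4}/10\}^{1/d}$. Hence
\[
\gseq=\frac{\sqrt d}{2}+\Theta\Bigl(\frac{\log d}{\sqrt d}\Bigr)\qquad(d\to\infty).
\]
\end{theorem}

\begin{theorem}[Prefix transport partitions of convex bodies]\label{thm:convex}
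For every $d\ge2$ and all $K$, $\|\cdot\|$ and $\nu$ as above, there is a sequence $(x_n)\subset K$ such that, for all $N\in\N$, the points $x_1,\dots,x_N$ have a transport partition of radius
\[
(Cd^8\Lambda^8)^{1/d}\,\diam(K)\,N^{-1/d}.
\]
\end{theorem}

\begin{corollary}[Dimension-free bounds for all $p$]
If $d\to\infty$ and $\log\Lambda=o(d)$, the sequences of Theorem \ref{thm:convex} satisfy
\[
W_p(\mu_N,\nu)\le(1+o(1))\diam(K)\,N^{-1/d},
\]
uniformly in $N$, in $1\le p\le\infty$, in the body and in the norm.
\end{corollary}
\begin{proof}
The $p$-Wasserstein distance is at most $W_\infty$, and $(Cd^8\Lambda^8)^{1/d}\to1$.
\end{proof}

Behind both theorems is the fact that, in high dimension, it costs almost nothing to require the point sets to be nested.

\begin{theorem}[Sequences versus point sets]\label{thm:transfer}
For every $d\ge2$ and all $K$, $\|\cdot\|$ and $\nu$ as above,
\[
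\gset\le\gseq\le(Cd^5\Lambda^6)^{1/d}\,\gset,\qquad
\gset^\infty\le\gseq^\infty\le(Cd^5\Lambda^6)^{1/d}\,\gset^\infty .
\]
\end{theorem}

Our sequences are not given by a formula, and we have not optimised $C$, so Theorem \ref{thm:cube} beats $6\sqrt d$ only from some dimension on. The next statement, proved in Appendix \ref{app:dyadic}, gives an improvement in every dimension.

\begin{proposition}[An explicit bound]\label{prop:dyadic}
For every $d\ge2$, any $N$ consecutive terms of the dyadic digital sequence of \cite{Gwozdz} have a transport partition of radius $3\sqrt d\,N^{-1/d}$ in the Euclidean cube.
\end{proposition}

\begin{remark}[Sharpness of the coefficient]
The leading coefficient $1$ in Theorem \ref{thm:convex} cannot be lowered. Give $Q$ the maximum norm, so that $D=1$. A ball of radius less than $1/2$ contains at most one vertex. Taking $N=2^d-1$, we get $\gset\ge(1-2^{-d})^{1/d}$.
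\end{remark}

\subsection{Related work}
The closest result is that of Gw\'o\'zd\'z \cite{Gwozdz}, and we know of no later improvement of its constant. On the torus, badly approximable Kronecker sequences attain the rate $N^{-1/d}$ in $W_2$ by Brown--Steinerberger \cite{BS}. Borda--Giannoni \cite{BG} extended this to all finite $p$, and to $W_\infty$ with a logarithmic loss. For one value of $N$ at a time, equal-weight quantisation with $p<\infty$ is studied by Chevallier \cite{Chevallier} and Quattrocchi \cite{Quattrocchi}. Partitions into cells of equal or prescribed measure and small diameter are constructed by Gigante--Leopardi \cite{GL} and Voinov \cite{Voinov}, with constants that depend on the space.

Garc\'ia Trillos--Slep\v cev \cite{GTS} bound $W_\infty$ between two positive densities by a domain-dependent multiple of their uniform distance, and apply this along nested partitions to random samples. Lemmas \ref{lem:dilution} and \ref{lem:order} follow that scheme, but keep the constants polynomial in $d$. The observation that bounded counting errors sum geometrically over scales when $d\ge2$ is taken from \cite{Gwozdz}. Other classical tools are credited where they are used.

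\subsection{Proof strategy}
A polynomial factor in the number of points changes the radius only by $1+O(\log d/d)$, whereas a constant factor in the radius is fatal. We therefore list polynomially many copies of a good $2^j$-point set, for $j=0,1,2,\dots$. The recent complete copies in a prefix provide a large uniform background. The unfinished copy and the old points are defects, and displacement interpolation shows that the background divides their transport cost by a large factor (Section \ref{sec:tools}). For this to apply, each copy must be suitably ordered (Section \ref{sec:order}), and old points must not cluster (Section \ref{sec:nest}). The point sets themselves come from minimal coverings for a general body (Section \ref{sec:convex}) and from linear codes for the cube (Section \ref{sec:cube}).

We write $a\lesssim b$ for $a\le Cb$. Logarithms are natural.

\section{Transport partitions}

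We abbreviate $W:=W_\infty$ and identify a function $f\ge0$ on $K$ with the measure $f\nu$. Thus a constant $b$ stands for $b\nu$. The distance $W$ satisfies the triangle inequality and is unchanged when both measures are multiplied by the same positive number. Adding couplings gives
\begin{equation}\label{eq:sum}
W\Bigl(\sum_k\alpha_k,\sum_k\beta_k\Bigr)\le\max_kW(\alpha_k,\beta_k).
\end{equation}
For a finite list $S$ of points of $K$, with repetitions allowed, let $|S|$ be its length, and put
\[
\delta_S:=\sum_{x\in S}\delta_x,\qquad S^r:=\bigcup_{x\in S}B(x,r),\qquad V(x,r):=\nu(B(x,r)),\qquad v(r):=\inf_{x\in K}V(x,r).
\]

\subsection{A partition criterion and two estimates}\label{sec:tools}

The first lemma is the measurable form of Hall's theorem \cite{BV}.

\begin{lemma}[Partition criterion]\label{lem:hall}
Let $X$ be a finite list in $K$ and let $r,w>0$. There are disjoint Borel sets $A_x\subset B(x,r)$, $x\in X$, of measure $w$ if and only if $\nu(S^r)\ge w|S|$ for every sublist $S$. For $w=1/|X|$, both conditions are equivalent to $W(\delta_X,|X|)\le r$, and they imply $X^r=K$.
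\end{lemma}
\begin{proof}
Necessity is clear. The balls cut $K$ into finitely many pieces. If the inequalities hold, the max-flow min-cut theorem lets each $x$ draw mass $w$ from the pieces inside its ball without overdrawing any piece. As $\nu$ has no atoms, the pieces can be divided accordingly. For $w=1/|X|$, the sets define a coupling, and a coupling forces the inequalities. Finally, a closed subset of $K$ of full measure is $K$.
\end{proof}

The next argument goes back to Kneser \cite{Kneser}.

\begin{lemma}[Contraction]\label{lem:contract}
For a finite list $S$ and $0<r\le R$, we have $\nu(S^r)\ge\Lambda^{-1}(r/R)^d\nu(S^R)$. In particular, $v(r)\ge\Lambda^{-1}(r/D)^d$ for $r\le D$.
\end{lemma}
\begin{proof}
Assign each point of $S^R$ to its nearest point of $S$, taking the first in case of a tie. Let $x$ be assigned to $y$, and put $\theta:=r/R$ and $x':=y+\theta(x-y)\in B(y,r)$. For $z\in S$,
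\[
\|x'-z\|-\|x'-y\|\ge\|x-z\|-(1-\theta)\|x-y\|-\theta\|x-y\|=\|x-z\|-\|x-y\|.
\]
So $x'$ is also assigned to $y$, and the contracted cells are disjoint subsets of $S^r$. Their total volume is $\theta^d$ times that of $S^R$. Passing to $\nu$ loses at most a factor $\Lambda$.
\end{proof}

\begin{lemma}[Transport through a background]\label{lem:dilution}
Consider finitely many pairs of functions with $0\le f_k,g_k\le a_k$, $\int f_k\,\mathrm d\nu=\int g_k\,\mathrm d\nu$ and $W(f_k,g_k)\le R_k$. For every constant $b>0$,
\[
W\Bigl(b+\sum_kf_k,\ b+\sum_kg_k\Bigr)\le\frac{\Lambda\sqrt d}{b}\sum_ka_kR_k .
\]
\end{lemma}
\begin{proof}
Discard the pairs with $f_k=g_k$, and divide $b$ among the others in proportion to $a_kR_k$. By \eqref{eq:sum}, it is enough to treat a single pair $f,g$, with parameters $a,R$. By John's theorem, we may choose coordinates in which $\|x\|\le|x|\le\sqrt d\,\|x\|$.

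For $1<p<\infty$, let $\pi_p$ be an optimal coupling of $f\nu$ and $g\nu$ for the cost $|x-y|^p$. Its images under $(x,y)\mapsto(1-\theta)x+\theta y$, $0\le\theta\le1$, are supported in $K$. By McCann's displacement convexity theorem (\cite{McCann}; see \cite[Proposition 9.3.9]{AGS} for general $p$), they have Lebesgue densities, and for each $q>1$ the integral of the $q$th power of the density is convex in $\theta$. Letting $q\to\infty$, we see that these densities are bounded by the larger of the suprema at $\theta=0$ and $\theta=1$. Hence all the images are at most $\Lambda a\,\nu$.

Let $\pi$ be a weak limit point of $\pi_p$ as $p\to\infty$, and let $h_\theta$ be its images under the same maps. Then $h_\theta\le\Lambda a\,\nu$. For $p'\le p$, the $L^{p'}$ mean of $|x-y|$ under $\pi_p$ is at most $\sqrt d\,R$. It follows that $|x-y|\le\sqrt d\,R$ holds $\pi$-almost everywhere, and so $W(h_\theta,h_{\theta'})\le|\theta-\theta'|\sqrt d\,R$.

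Put $n:=\lfloor b/(\Lambda a)\rfloor+1$. The measure $\beta:=b\nu-\sum_{i=1}^{n-1}h_{i/n}$ is non-negative, and
\[
(b+f)\nu=\beta+\sum_{i=1}^{n}h_{(i-1)/n},\qquad (b+g)\nu=\beta+\sum_{i=1}^{n}h_{i/n}.
\]
By \eqref{eq:sum}, their distance is at most $\sqrt d\,R/n\le\Lambda\sqrt d\,aR/b$.
\end{proof}

\subsection{Ordering the cells of a partition}\label{sec:order}

For $s>0$, define
\[
\Sigma(s):=\sum_{k\ge0:\ 4^ks\le D}\frac{4^k}{v(4^ks)} .
\]
We shall use Tijdeman's theorem \cite{Tijdeman}: for every probability vector $(p_1,\dots,p_l)$, there is a sequence in $\{1,\dots,l\}$ such that, for all $n$ and $i$, the number of occurrences of $i$ among its first $n$ terms differs from $np_i$ by less than $1$.

\begin{lemma}[Balanced ordering]\label{lem:order}
Let $(A_i)_{i\in I}$ be a finite partition of $K$ up to a null set, with $A_i\subset B(y_i,s)$, $y_i\in K$ and $w_i:=\nu(A_i)\ge1/m$. Let $M\ge m+\Sigma(s)$. There is a sequence $i_1,i_2,\dots$ in $I$ such that the functions $u_n:=\sum_{l\le n}\mathbf 1_{A_{i_l}}/w_{i_l}$ satisfy
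\[
W(u_n+b,\ n+b)\le\frac{272\,\Lambda\sqrt d\,M}{n+b}\,s\qquad\text{whenever } n,b\ge0,\ n+b\ge2M .
\]
If all $w_i$ equal $1/m$, then $i_1,\dots,i_m$ is a permutation of $I$.
\end{lemma}
\begin{proof}
We first group the cells in the manner of Christ's cubes \cite{Christ}. Let $\kappa\ge0$ be the least integer with $4^\kappa s>D$. For $0\le k<\kappa$, let $Z_k$ be a maximal subset of $K$ with mutual distances greater than $12\cdot4^ks$, and let $p_k:K\to Z_k$ be a nearest-point map. Put $q_{-1}:=\mathrm{id}$ and $q_k:=p_k\circ q_{k-1}$. Summing a geometric series, we see that $q_k$ moves points by at most $16\cdot4^ks$.

Let $\mathcal P_k$ be the partition of $I$ into the fibres of $i\mapsto q_k(y_i)$. Let $\mathcal P_{-1}$ consist of the singletons, and let $\mathcal P_\kappa:=\{I\}$. Each of these partitions refines the next. For $P\subset I$, write $A_P:=\bigcup_{i\in P}A_i$ and $w_P:=\nu(A_P)$. For $P\in\mathcal P_k$, we claim that
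\begin{equation}\label{eq:classes}
\diam(A_P)\le34\cdot4^ks\quad(0\le k\le\kappa),\qquad w_P\ge v(4^ks)\quad(0\le k<\kappa).
\end{equation}
The first bound follows from the displacement of $q_k$, or from $D<4^\kappa s$. For the second, let $P$ be the fibre of $z\in Z_k$, and suppose that $A_i$ meets $B(z,4^ks)$. Then $\|y_i-z\|\le2\cdot4^ks$, so $\|q_{k-1}(y_i)-z\|\le6\cdot4^ks$, and therefore $q_k(y_i)=z$. Thus $A_P$ contains almost all of $B(z,4^ks)$.

We produce each index $i_l$ by sending a token down this tree from the root. Every class $P'\in\mathcal P_k$ distributes the tokens it receives among its children $P\in\mathcal P_{k-1}$ by Tijdeman's rule, with probabilities $w_P/w_{P'}$. If $n_P$ of the first $n$ tokens reach $P$, then
\[
|n_P-n_{P'}w_P/w_{P'}|<1 .
\]
When all $w_i=1/m$ and $n=m$, this forces $n_P=|P|$ at every level, which is the last assertion.

Let $F_k:=\sum_{P\in\mathcal P_k}(n_P/w_P)\mathbf 1_{A_P}$ and $\Delta_k:=F_{k-1}-F_k$, so that $u_n-n=\sum_{k=0}^\kappa\Delta_k$ almost everywhere. We have $|\Delta_k|\le a_k$, where $a_0:=m$ and $a_k:=1/v(4^{k-1}s)$ for $k\ge1$. Moreover, $\Delta_k$ has integral zero on each $A_P$ with $P\in\mathcal P_k$. By \eqref{eq:classes}, its positive and negative parts satisfy $W(\Delta_k^+,\Delta_k^-)\le R_k:=34\cdot4^ks$. Note that
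\[
\sum_ka_k\le M,\qquad\sum_ka_kR_k=34sm+136s\Sigma(s)\le136sM .
\]
With $b':=n+b-M\ge(n+b)/2$ and $h:=M-\sum_k\Delta_k^-\ge0$, we have
\[
u_n+b=h+b'+\sum_k\Delta_k^+,\qquad n+b=h+b'+\sum_k\Delta_k^- .
\]
Leave $h$ in place and apply Lemma \ref{lem:dilution} with background $b'$.
\end{proof}

\subsection{From point sets to a sequence}\label{sec:nest}

In this subsection, we fix $c>0$ and put
\[
\rho_j:=c\,2^{-j/d},\qquad r_j:=(1+1/d)\rho_j\qquad(j\in\Z).
\]
We assume that, for some integer $j_*\ge0$,
\begin{equation}\label{eq:hyp}
\E_{2^j}\le\rho_j\qquad(j\ge j_*).
\end{equation}

\begin{lemma}[Summation over scales]\label{lem:scales}
There is $j_0\ge j_*$ such that $v(2\rho_j)\ge2^{-j}$ and $\Sigma(2\rho_j)\le2^{j+1}$ for all $j\ge j_0$. If $j_*=0$, one can take $j_0=0$.
\end{lemma}
\begin{proof}
For $j\ge j_*$, Lemma \ref{lem:hall} covers $K$ by balls of radius $\rho_j$ and measure at least $2^{-j}$. This gives $v(2\rho_j)\ge2^{-j}$. Since $4^k\rho_j=\rho_{j-2kd}$, the terms of $\Sigma(2\rho_j)$ with $j-2kd\ge j_*$ contribute at most $2^j\sum_k4^{-k(d-1)}\le\frac43\,2^j$. In the other terms, $v\ge2^{-j_*}$ and $4^k\le D/(2\rho_j)$. They contribute at most $2^{j_*}D/\rho_j$, which is $o(2^j)$ because $d\ge2$. If $j_*=0$, there are no such terms, as $2\rho_i>2c\ge2\E_1\ge D$ for $i<0$.
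\end{proof}

\paragraph{Parameters.}
Let $T:=\lceil6528\,\Lambda d^{3/2}\rceil$. Let $L$, and then $\ell$, be the least positive integers with
\begin{equation}\label{eq:param}
2^L>\Lambda^2(LT+1)(15d)^d,\qquad 2^{\ell(1-1/d)}\ge12\Lambda^2d^{3/2}(L+1),
\end{equation}
and put $\Gamma:=\Lambda(LT+1)$. Then $L,\ell\ge2$ and $L\lesssim d\log(d\Lambda)$. The right side of the second inequality is therefore at most $Cd^3\Lambda^{5/2}$. Since $d/(d-1)\le2$ and $d^{1/(d-1)}\le2$, we obtain $2^\ell\lesssim d^3\Lambda^5$, and hence
\begin{equation}\label{eq:size}
T2^\ell\lesssim d^5\Lambda^6 .
\end{equation}

\paragraph{The construction.}
For $j\ge j_0$, choose a list $Y_j$ of $2^j$ points with a transport partition of radius $\rho_j$. Order it by Lemma \ref{lem:order}, with $s=2\rho_j$, $m=2^j$ and $M=3\cdot2^j$. Write down $T$ copies of $Y_{j_0}$, then $T$ copies of $Y_{j_0+1}$, and so on. We call each copy of $Y_j$ a \emph{block of generation $j$}.

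For $x\in K$, let $s_j(x)$ be the least radius with
\[
V(x,s_j(x))=3^d2^{-L-j}.
\]
It exists because $V(x,\cdot)$ is continuous, and $s_j(x)\le2\rho_j$ by Lemma \ref{lem:scales}. We go through the terms in order, replacing each term $y$ of generation $j$ by a point $x'\in K$ such that
\begin{equation}\label{eq:rule}
\|x'-y\|\le\rho_j/d,\qquad\|x'-x\|>s_j(x)\quad\text{for every previously chosen }x .
\end{equation}
The point $x'$ inherits the cell of $y$, which lies in $B(x',r_j)$. The chosen points form our sequence $(x_n)$.

\begin{lemma}[No clustering]\label{lem:cluster}
Let $j\ge j_0$, and suppose that an initial segment, all of generation at most $j$, has been chosen according to \eqref{eq:rule}. Then each of its sublists $S$ satisfies
\begin{equation}\label{eq:cluster}
|S|\le\Gamma\,2^j\,\nu(S^{r_j}).
\end{equation}
Moreover, the choice \eqref{eq:rule} is possible at every step.
\end{lemma}
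\begin{proof}
We divide the segment into at most $LT+1$ groups. Each block of generation greater than $j-L$, finished or not, is one group, and all the older points form one more. It suffices to prove
\begin{equation}\label{eq:group}
\nu(S^{r_j})\ge\Lambda^{-1}2^{-j}|S|
\end{equation}
when $S$ lies in a single group.

If $S$ lies in a block of any generation $i\le j$, its cells show that $\nu(S^{r_i})\ge2^{-i}|S|$. Lemma \ref{lem:contract} then gives \eqref{eq:group}. In particular, $V(x,r_j)\ge\Lambda^{-1}2^{-j}$ for every chosen point $x$.

Now consider the points of generation at most $j-L$, if there are any, and write $s:=s_{j-L}$. If $x$ precedes $x'$ among them, then $s(x)<\|x-x'\|$ by \eqref{eq:rule}, since $s_i(x)$ decreases in $i$. Inclusion of balls gives $s(x')\le s(x)+\|x-x'\|$. Hence $s(x)+s(x')<3\|x-x'\|$, and the balls $B(x,s(x)/3)$ are disjoint. By Lemma \ref{lem:contract}, each has measure at least $\Lambda^{-1}2^{-j}$. The same two properties therefore hold for the balls $B(x,\min\{s(x)/3,r_j\})$. This proves \eqref{eq:group}, and with it \eqref{eq:cluster}.

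Finally, let the next term $y$ have generation $j$. A forbidden ball $B(x,s_j(x))$ can meet $B(y,\rho_j/d)$ only if $x\in B(y,3\rho_j)$. By \eqref{eq:cluster} and Lemma \ref{lem:contract}, the number of such points $x$ is at most
\[
\Gamma2^jV(y,5\rho_j)\le\Lambda\Gamma2^j(5d)^d\,V(y,\rho_j/d).
\]
Their forbidden balls have total measure at most $\Lambda\Gamma(15d)^d2^{-L}V(y,\rho_j/d)$. By \eqref{eq:param}, they do not cover $B(y,\rho_j/d)$.
\end{proof}

\begin{proposition}[Control of all prefixes]\label{prop:nest}
Under \eqref{eq:hyp}, the sequence just constructed satisfies
\[
W(\mu_N,\nu)\le(Cd^5\Lambda^6)^{1/d}\,c\,N^{-1/d}
\]
for all sufficiently large $N$. If $j_*=0$, this holds for every $N\in\N$.
\end{proposition}
\begin{proof}
Let $X$ be a prefix of length $N$ whose last term has generation $J$. Assume that $J>j_0$, or that $X$ consists of whole blocks. This covers all large $N$, and it covers every $N$ if $j_0=0$, because blocks of generation $0$ are single points. We prove by induction on $J$ that
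\begin{equation}\label{eq:induction}
W(\delta_X,N)\le(1+1/d)\,r_{J-\ell}.
\end{equation}

\noindent\textit{Base case: $J=j_0$.} Here $X$ consists of whole blocks, and \eqref{eq:sum} gives $W(\delta_X,N)\le r_J$.

\noindent\textit{Induction step: $J>j_0$.} Put $j:=J-\ell$ and $b:=T2^{J-2}$. Split $X$ into the list $O$ of terms of generation at most $j$, the list $G$ of the remaining whole blocks, and an unfinished block $P$. The lists $O$ and $P$ may be empty. Since $G$ contains generation $J-1$,
\begin{equation}\label{eq:G}
|G|\ge2b,\qquad W(\delta_G,|G|)\le r_j .
\end{equation}

Let $u$ be $2^J$ times the indicator function of the union of the cells of $P$. We have $b\ge6\cdot2^J$, so Lemma \ref{lem:order} applies and gives
\begin{equation}\label{eq:P}
W(\delta_P,u)\le r_j,\qquad W(u+b,|P|+b)\le\frac{272\,\Lambda\sqrt d\cdot3\cdot2^J}{T2^{J-2}}\,2\rho_J\le\frac{r_j}{d}.
\end{equation}

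By Lemmas \ref{lem:cluster} and \ref{lem:hall}, the points $x\in O$ have disjoint sets of measure $1/(\Gamma2^j)$ inside the balls $B(x,r_j)$. Let $g$ be $\Gamma2^j$ times the indicator function of their union. Then $W(\delta_O,g)\le r_j$. If $O$ is not empty, it is a prefix ending with the whole of generation $j<J$, and the induction hypothesis yields
\[
W(g,|O|)\le r_j+(1+1/d)r_{j-\ell}\le3\cdot2^{\ell/d}r_j .
\]
Both $g$ and the constant $|O|\le T2^{j+1}$ are at most $\Gamma2^j$. By Lemma \ref{lem:dilution} and \eqref{eq:param},
\begin{equation}\label{eq:O}
W(g+b,|O|+b)\le\frac{\Lambda\sqrt d\cdot\Gamma2^j\cdot3\cdot2^{\ell/d}}{T2^{J-2}}\,r_j
\le12\Lambda^2\sqrt d\,(L+1)\,2^{-\ell(1-1/d)}r_j\le\frac{r_j}{d}.
\end{equation}
If $O$ is empty, then $g=0$ and this bound is trivial.

By \eqref{eq:sum}, the measure $\delta_X$ is within distance $r_j$ of
\[
g+|G|+u=(g+b)+(u+b)+(|G|-2b).
\]
By \eqref{eq:G}--\eqref{eq:O}, this function is within distance $r_j/d$ of the constant $N$. This proves \eqref{eq:induction}.

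Since $N\le T2^{J+1}$ and $1+1/d\le e^{1/d}$, we conclude that $N^{1/d}W(\mu_N,\nu)\le(2e^2T2^\ell)^{1/d}c$. It remains to use \eqref{eq:size}.
\end{proof}

\subsection{Point sets in a convex body}\label{sec:convex}

A covering by few balls does not by itself give cells of large measure, especially near the corners of $K$. We use a family of sets for which a \emph{smallest} covering automatically satisfies Hall's condition.

We need a theorem of Lov\'asz \cite{Lovasz}. Suppose that subsets of a finite set, each with at most $k$ elements, carry non-negative weights of total $\tau$, and that the sets containing any given element have total weight at least $1$. Then at most $(1+\log k)\tau$ of these subsets suffice to cover the set. Applying this theorem to a fine net is a standard device in geometric covering; see Nasz\'odi \cite{Naszodi}.

\begin{lemma}[Cells of large measure]\label{lem:cells}
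Let $0<t\le1$ and $H:=1+d\log(2d+1)$. Then $K$ has a finite Borel partition into sets of measure at least $t^d/(\Lambda H)$, each contained in a ball of radius $(1+1/d)tD$ centred in $K$.
\end{lemma}
\begin{proof}
For $z\in K$, the set $K_z:=(1-t)z+tK$ lies in $K$, contains $z$, has diameter $tD$ and has measure at least $t^d/\Lambda$. For $y\in K$, define the compact set
\[
F(y):=\bigcup\{K_z:\ z\in K,\ y\in K_z\}.
\]
Then $y\in F(y)\subset B(y,tD)$. If $x\in F(y)$, some $K_z$ contains both $x$ and $y$. Consequently,
\begin{equation}\label{eq:F}
x\in F(y)\quad\Longrightarrow\quad y\in F(x)\ \text{ and }\ \nu(F(x)\cap F(y))\ge t^d/\Lambda .
\end{equation}

Let $Z$ be a maximal subset of $K$ with mutual distances greater than $tD/d$. Comparing volumes of balls in $\R^d$ shows that each $F(y)$ contains at most $(2d+1)^d$ points of $Z$. Choose $Y\subset K$ of least cardinality with $Z\subset\bigcup_{y\in Y}F(y)$.

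Fix $S\subset Y$ and put $E:=\bigcup_{y\in S}F(y)$. Weight the finitely many traces $F(y)\cap Z\cap E$ by giving the parameter $y$ the measure $\Lambda t^{-d}\nu|_E$. By \eqref{eq:F}, the traces containing a given $z\in Z\cap E$ have total weight
\[
\Lambda t^{-d}\,\nu(F(z)\cap E)\ge1 .
\]
By Lov\'asz's theorem, at most $H\Lambda t^{-d}\nu(E)$ sets $F(y)$ cover $Z\cap E$. They could replace the sets indexed by $S$, so the minimality of $Y$ implies
\[
|S|\le H\Lambda t^{-d}\,\nu(E)\le H\Lambda t^{-d}\,\nu(S^{tD}).
\]
Lemma \ref{lem:hall} now gives disjoint sets $A_y\subset B(y,tD)$, $y\in Y$, of measure $t^d/(\Lambda H)$. Every remaining point of $K$ is within $(1+1/d)tD$ of some $y\in Y$, and we add it to the set $A_y$ of the first such $y$.
\end{proof}

\begin{proposition}[Point sets at the scale of the diameter]\label{prop:convex}
We have $\gset\le(Cd^3\Lambda^2)^{1/d}D$.
\end{proposition}
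\begin{proof}
Put $N_0:=544\Lambda^2d^{3/2}H\lesssim d^3\Lambda^2$. For $N\le N_0$, the bound $\E_N\le D$ suffices. For $N>N_0$, apply Lemma \ref{lem:cells} with $t^d=N_0/N$. Its partition satisfies the hypotheses of Lemma \ref{lem:order} with
\[
s=(1+1/d)tD,\qquad m=\Lambda Ht^{-d}=\frac{N}{544\Lambda d^{3/2}} .
\]
By Lemma \ref{lem:contract}, $\Sigma(s)\le\Lambda t^{-d}\sum_k4^{-k(d-1)}\le m$. We may therefore take $M=2m$, $n=N$ and $b=0$, which gives $W(u_N,N)\le s/d$. Since $u_N$ is within distance $s$ of $\sum_{l\le N}\delta_{y_{i_l}}$, we obtain
\[
\E_N\le(1+1/d)^2tD\le(e^2N_0)^{1/d}DN^{-1/d}.\qedhere
\]
\end{proof}

\subsection{Point sets in the Euclidean cube}\label{sec:cube}

Here $\E_N$ refers to the Euclidean cube. In the proofs we work in $[-1,1]^d$, where all distances are doubled. For $0\le\sigma\le1$, put
\[
\varphi(\sigma):=(1+\sigma)\log(1+\sigma)+(1-\sigma)\log(1-\sigma),\qquad
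\psi(\sigma):=\begin{cases}1-\sigma^2,&\sigma\le1/2,\\ 5/4-\sigma,&\sigma\ge1/2.\end{cases}
\]

\begin{lemma}[An entropy inequality]\label{lem:entropy}
We have $\varphi\le-\log\psi$ on $[0,1]$.
\end{lemma}
\begin{proof}
On $[0,1/2]$, compare the series $\varphi(\sigma)=\sum_{k\ge1}\frac{\sigma^{2k}}{k(2k-1)}$ and $-\log(1-\sigma^2)=\sum_{k\ge1}\frac{\sigma^{2k}}k$. On $[1/2,1]$, the function $-\log\psi-\varphi$ is non-negative at $1/2$ and zero at $1$. Its second derivative $(5/4-\sigma)^{-2}-2(1-\sigma^2)^{-1}$ has the sign of $-3\sigma^2+5\sigma-17/8$, which is always negative. The function is thus concave, and hence non-negative.
\end{proof}

\begin{lemma}[Partitions from linear codes]\label{lem:code}
Let $0\le h\le d/2$ be an integer and put $\sigma:=1-2h/d$. There is a power of two $n\le2d(d+1)\psi(\sigma)^{-d/2}$ with $\E_n\le\frac12\sqrt{d\,\psi(\sigma)}$.
\end{lemma}
\begin{proof}
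We recall the greedy construction of linear covering codes (see Cohen--Frankl \cite{CF}). Put $\beta:=2^{-d}\binom dh$. The usual entropy bound for binomial coefficients and Lemma \ref{lem:entropy} give
\[
\beta\ge\frac{e^{-d\varphi(\sigma)/2}}{d+1}\ge\frac{\psi(\sigma)^{d/2}}{d+1}.
\]
For a subgroup $\mathcal C$ of $\{\pm1\}^d$, let $U$ be the set of points at Hamming distance greater than $h$ from $\mathcal C$. Replacing $\mathcal C$ by $\mathcal C\cup g\mathcal C$ replaces $U$ by $U\cap gU$. On average over $g$, this squares the density of $U$. Starting from the trivial subgroup, after $k$ steps we can thus reach a density of at most $(1-\beta)^{2^k}$. Take the least $k$ with $2^k\beta\ge d$. The density is then below $2^{-d}$, so $U$ is empty, and $n:=|\mathcal C|\le2^k\le2d/\beta$.

In each coset of $\mathcal C$, choose one element with at most $h$ negative entries, and call the resulting set $\Omega$. The sets $z\Omega$, $z\in\mathcal C$, partition $\{\pm1\}^d$ into equal parts. Let $A_z$ be the set of points of $[-1,1]^d$ whose sign vector lies in $z\Omega$. These sets have equal volumes and partition the cube up to a null set.

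Attach $A_z$ to the point $\theta z$, where $\theta:=\min\{\sigma,1/2\}$. For $x\in A_z$, we have $|x_i-\theta z_i|\le1-\theta$ if $x_i$ has the sign $z_i$, and $|x_i-\theta z_i|\le1+\theta$ in the at most $h$ other coordinates. Therefore
\[
|x-\theta z|^2\le(d-h)(1-\theta)^2+h(1+\theta)^2=d(1-2\theta\sigma+\theta^2)=d\,\psi(\sigma).\qedhere
\]
\end{proof}

\begin{proposition}[Upper bound]\label{prop:cubeupper}
Let $N_1:=2e^4d(d+1)$. For every $j\ge0$, we have $\E_{2^j}\le\frac{\sqrt d}2N_1^{1/d}\,2^{-j/d}$.
\end{proposition}
\begin{proof}
We claim that, for each $0<t\le1$, some power of two $n\le N_1t^{-d}$ satisfies $\E_n\le t\sqrt d/2$. Suppose first that $t\ge1/2$. The function $\psi$ is $1$-Lipschitz and decreases from $1$ to $1/4$. Hence one of the values $\sigma$ allowed in Lemma \ref{lem:code} satisfies
\[
\psi(\sigma)\le t^2\le\psi(\sigma)+2/d\le(1+8/d)\,\psi(\sigma),
\]
and the claim follows from $(1+8/d)^{d/2}\le e^4$. Copying a partition into the $2^d$ subcubes of half the side passes from $t$ to $t/2$, so the claim holds for all $t$.

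If $2^j\ge N_1$, take $t^d=N_12^{-j}$. Then $n$ divides $2^j$, and repeating points gives $\E_{2^j}\le\E_n$. If $2^j<N_1$, use $\E_{2^j}\le\E_1=\sqrt d/2$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:cubelower}
We have $\gset\ge\frac{\sqrt d}2\max\{1,d^{1/4}/10\}^{1/d}$.
\end{proposition}
\begin{proof}
Since $\E_1=\sqrt d/2$, we may assume that $d\ge10^4$. Let $\varepsilon$ be uniform on $\{\pm1\}^d$ and let $\xi$ be a standard normal variable. Pinelis \cite{Pinelis} proved that, for every unit vector $u$ and every $\tau>0$,
\[
\mathbb P(\langle\varepsilon,u\rangle\ge\tau)\le\frac{2e^3}{9}\,\mathbb P(\xi\ge\tau).
\]
The right side is at most $2\tau^{-1}e^{-\tau^2/2}$. If $|\varepsilon-y|^2\le d-\tau^2$, then $y\ne0$ and $2\langle\varepsilon,y\rangle\ge|y|^2+\tau^2\ge2\tau|y|$. So a ball of radius $\sqrt{d-\tau^2}$ contains at most the proportion $2\tau^{-1}e^{-\tau^2/2}$ of the vertices.

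Take $\tau:=d^{1/4}$ and $N:=\lfloor\frac13\tau e^{\tau^2/2}\rfloor\ge\frac16\tau e^{\tau^2/2}$. Then $N$ such balls miss a vertex, and Lemma \ref{lem:hall} gives $2\E_N\ge\sqrt{d-\sqrt d}$. Using $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$, we find
\[
N\Bigl(\frac{2\E_N}{\sqrt d}\Bigr)^d\ge\frac{d^{1/4}}6\,e^{\sqrt d/2}\,\bigl(1-d^{-1/2}\bigr)^{d/2}\ge\frac{d^{1/4}}{6\sqrt e}\ge\frac{d^{1/4}}{10}.\qedhere
\]
\end{proof}

\subsection{Proof of the allocation theorems}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
The lower bounds hold by definition, and $\gset$ is finite by Proposition \ref{prop:convex}. For the first upper bound, apply Proposition \ref{prop:nest} with $c=\gset$ and $j_*=0$. For the second, note that every $c>\gset^\infty$ satisfies \eqref{eq:hyp} for some $j_*$. Apply the same proposition and let $c$ decrease to $\gset^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
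By Proposition \ref{prop:convex}, condition \eqref{eq:hyp} holds with $j_*=0$ and $c=(Cd^3\Lambda^2)^{1/d}D$. Proposition \ref{prop:nest} provides the sequence, and Lemma \ref{lem:hall} provides the partitions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
By Proposition \ref{prop:cubeupper}, condition \eqref{eq:hyp} holds with $j_*=0$ and $c=\frac{\sqrt d}2N_1^{1/d}$, where $N_1\lesssim d^2$. Proposition \ref{prop:nest}, with $\Lambda=1$, and Lemma \ref{lem:hall} give the sequence and the partitions. The lower bound is Proposition \ref{prop:cubelower}. Expanding the two $d$th roots, we arrive at
\[
\Bigl(\frac18-o(1)\Bigr)\frac{\log d}{\sqrt d}\ \le\ \gseq-\frac{\sqrt d}2\ \le\ \Bigl(\frac72+o(1)\Bigr)\frac{\log d}{\sqrt d}.\qedhere
\]
\end{proof}

\appendix
\section{The dyadic digital sequence}\label{app:dyadic}

In the sequence of \cite{Gwozdz}, the coefficient of $2^{qd+i}$ in the binary expansion of $n-1$, where $0\le i<d$, is the $(q+1)$th binary digit of the $(i+1)$th coordinate of $x_n$.

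\begin{proof}[Proof of Proposition \ref{prop:dyadic}]
Halve $[0,1)^d$ repeatedly, running cyclically through the coordinates. The $2^l$ half-open boxes of level $l$ correspond to the residues of $n-1$ modulo $2^l$. Each therefore contains $\lfloor N/2^l\rfloor$ or $\lceil N/2^l\rceil$ of the given $N$ terms. Let $f_l$ equal $2^l$ times this count on each box. Choose $k$ with $2^k\le N<2^{k+1}$, so that $f_0=N$ and $f_k$ are both at least $2^k$.

Let $h=(h_1,\dots,h_d)$ list the sides of a box of level $k$, and let $\alpha$ be the fractional part of $k/d$. The maximum of $4^\alpha(1-3\alpha/4)$ is $3\cdot4^{1/3}/(e\log4)<4/3$. Hence
\begin{equation}\label{eq:diag}
|h|^2=d\,4^{-k/d}\,4^\alpha(1-3\alpha/4)\le\tfrac83\,d\,N^{-2/d}.
\end{equation}

On the two halves of a box of level $l$, the function $f_{l+1}-f_l$ takes opposite values of size at most $2^l$. It is thus the derivative, in the direction of the cut, of a tent function that vanishes at both ends of the box and has height at most $2^{l-\lfloor l/d\rfloor-1}$. Let $\Phi_i$ be the sum of the tents in direction $i$ over all levels $l<k$. For Lipschitz $\phi$, integration by parts gives
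\[
\int_Q\phi\,(f_k-N)=-\int_Q\nabla\phi\cdot\Phi .
\]
Lowering $l$ by $d$ at least halves the bound on the height. So $|\Phi_i|\le2^kh_i$ in the direction cut last, and $|\Phi_i|\le2^{k-1}h_i$ in the others. The side cut last is a shortest one, and its square is at most $|h|^2/2$. It follows that $|\Phi|\le\sqrt{5/8}\;2^k|h|\le2^ks$, where $s:=\frac45|h|$.

Let $S$ be a sublist of the $N$ terms. Put
\[
E:=S^{|h|},\qquad U:=S^{|h|+s}\setminus E,\qquad\phi:=\bigl(1-\operatorname{dist}(\cdot,E)/s\bigr)_+ .
\]
Since $|\nabla\phi|\le s^{-1}\mathbf 1_U$ almost everywhere in $Q$, we have $\int\phi f_k\le N\int\phi+2^k\lambda_d(U)$. The set $E$ contains every box of level $k$ that meets $S$. Therefore
\[
|S|\le\int_Ef_k\le\int_Q\phi f_k-2^k\int_U\phi\le N\int_Q\phi+2^k\int_U(1-\phi)\le N\lambda_d\bigl(S^{|h|+s}\bigr).
\]
Lemma \ref{lem:hall} gives a transport partition of radius $\frac95|h|$. By \eqref{eq:diag}, this is less than $3\sqrt d\,N^{-1/d}$.
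\end{proof}

\end{document}
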